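\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}

\newtheorem{dfn}{Definition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{theo}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{prob}[dfn]{Problem}

\title{Adjacent Nim is PSPACE-complete with small heaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In {\sc Adjacent Nim}, the heaps lie on a circuit and must be played in cyclic order, empty heaps being removed. Duch\^ene and Renault gave a simple formula for the outcome when no heap has size $1$. We ask how the difficulty of the unrestricted game depends on the size of the largest heap. For heaps of size at most $k$, we show that the $\PP$ positions form a regular language, but that a deterministic automaton for it needs $2^{2^{\Omega(k)}}$ states. For $N$ heaps of size at most $\log_2 N$, we show that the game is PSPACE-complete, even if only five different sizes occur. It stays in PSPACE for arbitrary heaps written in binary. This settles the complexity of {\sc Adjacent Nim}, that is, of {\sc Directed vertexnim} on circuits, which was left open by Duch\^ene and Renault and by Bovee, Burke and Tennenhouse.
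\end{abstract}

\section{Background and definitions}

We use the usual vocabulary of combinatorial games \cite{Win}. A position is $\N$ if the player about to move can force a win, and $\PP$ otherwise. Unless we say otherwise, the player who makes the last move wins.

Duch\^ene and Renault \cite{DR} introduced {\sc Vertexnim}, in which Nim heaps sit on the vertices of a graph and the play follows the edges. They solved it in polynomial time on undirected graphs, and on strongly connected digraphs with a loop at every vertex. The game that prompted their work is the case of a circuit.

\begin{dfn}
{\sc Adjacent Nim}. A position is a finite sequence $(h_1,\ldots,h_N)$ of positive integers, called heaps. A move consists in choosing an integer $h$ with $0\le h<h_1$. It leads to $(h_2,\ldots,h_N,h)$ if $h>0$, and to $(h_2,\ldots,h_N)$ if $h=0$.
\end{dfn}

The game was later studied under the name {\sc Rotisserie Nim} by Bovee, Burke and Tennenhouse \cite{BBT}, who solved the positions with at most three heaps. For an arbitrary number of heaps, the main known result is the following one. It is \cite[Theorem 3]{DR} for $N\ge3$ and \cite[Theorem 5.2]{BBT} for $N=2$, and it is trivial for $N=1$.

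\begin{theo}[\cite{DR,BBT}]\label{thm:DR}
A non-empty position in which all heaps have size at least $2$ is $\N$ if and only if $N$ is odd or the first heap of minimum size has an even index.
\end{theo}

Positions with heaps of size $1$ were left open in \cite[Problem 4]{DR}, and the complexity of the game is Open Problem 11.1 of \cite{BBT}. Other versions of Nim on graphs are known to be PSPACE-hard, such as {\sc Neighboring Nim} \cite{BG} and mis\`ere {\sc NimG} \cite{RS}. Those proofs simulate {\sc Geography}, and they rely on the players choosing between edges. On a circuit there is no such choice.

Our starting point is a question that does not seem to have been considered.
\begin{quote}
{\it If all heaps have size at most $k$, can the outcome be found by reading the heaps once with a finite memory? Does this memory remain small as $k$ grows?}
\end{quote}
For ordinary Nim, an automaton with $O(k)$ states is enough, since it only needs the nim-sum. The same holds for {\sc Adjacent Nim} without heaps of size $1$, by Theorem \ref{thm:DR}. We will see that in general a finite automaton still exists, but that its number of states is at least doubly exponential in $k$. The positions responsible for this can also encode quantified formulas, so that heaps of logarithmic size already make the game PSPACE-complete.

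In Section \ref{sec:counter} we rewrite the game so that it behaves like a binary counter. Section \ref{sec:boards} solves a family of positions in which one player selects a number digit by digit, and the other must pass the test attached to this number. Section \ref{sec:log} proves PSPACE-completeness, and Section \ref{sec:bounded} treats bounded heaps. Section \ref{sec:misere} transfers these results to mis\`ere play.

\section{Adjacent Nim as a binary counter}\label{sec:counter}

The players are Alice, who moves first, and Bob. In a position $(h_1,\ldots,h_N)$, the heaps of odd index will next be played by the player about to move, and the others by the opponent. We call this player the {\it owner} of the heap. The player who would own an $(N+1)$-th heap is said to {\it hold the flag}. We put $f=1$ if this is Alice and $f=0$ if this is Bob.

A heap of size $\ell+2\ge 2$ is called a {\it piece} of {\it life} $\ell$. It is written $A_\ell$ or $B_\ell$ according to its owner. Forgetting the heaps of size $1$, we obtain a pair $(f;w)$, where $w$ is a word of pieces called the {\it queue}. Conversely, every pair $(f;w)$ whose first piece belongs to Alice arises in this way: put a heap of size $1$ between any two consecutive pieces with the same owner, and one more at the end if this is needed to set the flag.

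\begin{dfn}
The {\it flag game} is played on pairs $(f;w)$. At each step, the owner of the first piece removes it from the queue, and either skips it or uses it.
\begin{itemize}
\item If the piece is {\it skipped}, nothing else happens.
\item If the piece is {\it used}, the flag changes hands. If moreover its owner was holding the flag, then the piece {\it survives}: it goes to the end of the queue, and its life decreases by $1$.
\end{itemize}
The holder of the flag may not use a piece of life $0$. When the queue is empty, the holder of the flag wins.
\end{dfn}

The next lemma builds on the observations about dominated moves and heap sizes in \cite[Lemmas 5.5 and 5.6]{BBT}.

\begin{lem}\label{lem:flag}
\begin{enumerate}
\item[(a)] A position of {\sc Adjacent Nim} with a heap of size at least $2$ has the same winner in normal play, in mis\`ere play, and in the flag game.
\item[(b)] The winner of a position of the flag game still wins after receiving the flag, an extra piece anywhere in the queue, or extra life on a piece. The same holds if a piece of the opponent is deleted or has its life lowered.
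\end{enumerate}
\end{lem}

\begin{proof}
If exactly one heap has size at least $2$, its owner wins under both conventions, because reducing it to $0$ or to $1$ decides the parity of the number of remaining moves. If there are two such heaps or more, every option has at least one. By induction the two conventions agree. We work with mis\`ere play, where the player facing the empty position wins. That player holds the flag.

A move does not change the owner of the heaps it does not touch. Playing a heap of size $1$ is forced and leaves the flag in place. Hence the mis\`ere game is equivalent to the following game $E$ on pairs $(f;w)$. The owner of the first piece, of life $\ell$, removes it and does one of three things:
\begin{enumerate}
\item leave the flag in place (the heap is emptied);
\item flip the flag (the heap is reduced to $1$);
\item append a piece of life less than $\ell$, owned by the holder of the flag, and then flip the flag.
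\end{enumerate}

We prove (b) for $E$. An extra piece can be ignored by means of (1), and extra life only adds options. The statements about the opponent's pieces are the contrapositives of these two. It follows that (3) is no better than (2) for a player without the flag, and that the holder of the flag does best in (3) by choosing life $\ell-1$. Options (1) and (2) together lead to the same two positions whoever holds the flag. So receiving the flag can only add a useful option for oneself, or take one from the opponent. This proves (b) for $E$.

In particular, (2) is no better than (1) for the holder of the flag. The options that remain are exactly those of the flag game, which therefore has the same winner as $E$ in every position.
\end{proof}

A {\it round} consists in playing once each piece of the current queue $w=t_1\cdots t_n$. The {\it height} $H_i$ is the number of Alice's pieces minus the number of Bob's pieces among $t_1,\ldots,t_i$, with $H_0=0$. We define the {\it surplus} of the position and the {\it address} of $t_i$ by
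\[
\sigma=f+H_n,\qquad a_i=-\max(H_{i-1},H_i).
\]
During the round we keep a {\it counter}. It starts at $f$, increases by $1$ when Alice uses a piece, and decreases by $1$ when Bob uses one.

\begin{lem}\label{lem:counter}
\begin{enumerate}
\item[(a)] When the counter equals $x$, the flag is $x \bmod 2$, and the survivors so far have total height $\lfloor x/2\rfloor$. If the counter ends at $e$, then the next round starts with flag $e\bmod 2$ and surplus $\lceil e/2\rceil$.
\item[(b)] Suppose that $t_1,\ldots,t_{i-1}$ are all used. Then the owner of $t_i$ holds the flag when $t_i$ is reached if and only if $a_i\equiv f\pmod 2$. If $t_i$ survives, its new address is $(a_i-f)/2=\lfloor a_i/2\rfloor$.
\end{enumerate}
\end{lem}

\begin{proof}
Each use flips both the flag and the parity of $x$. A piece of Alice survives when $x$ goes up from an odd value, and a piece of Bob when $x$ goes down from an even value. These are exactly the steps that change $\lfloor x/2\rfloor$, which gives (a). In (b), using $t_i$ moves the counter between $f-a_i-1$ and $f-a_i$. This changes $\lfloor x/2\rfloor$ exactly when $f-a_i$ is even, and the larger of its two values is then $(f-a_i)/2$.
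\end{proof}

Thus, as long as nothing is skipped, {\it a piece stays in the queue while the flags of the successive rounds spell the binary digits of its address}, starting from the lowest one. Note also that $e$ equals $\sigma$, plus the number of Bob's skips, minus the number of Alice's skips.

We now give a sufficient condition for each player to win.

\begin{lem}\label{lem:alice}
Suppose that $\sigma\ge1$ and that each piece of Alice has a larger life than each piece of Bob. Then Alice wins by using her pieces whenever this is legal.
\end{lem}

\begin{proof}
In a round that starts with a piece of Bob in the queue, Alice's lives are positive and she skips nothing. So $e\ge\sigma\ge1$, and both hypotheses hold again in the next round. Eventually a round starts without any piece of Bob. If the queue is empty, then $f=\sigma=1$. Otherwise Alice plays the last piece of the game, and she holds the flag afterwards.
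\end{proof}

For Bob's condition, we attach to each piece a non-decreasing map on $\mathbb Z$:
\[
\varphi_{A_\ell}(y)=\begin{cases}y&\text{if }2^{\ell+1}\mid y+1,\\ y+1&\text{otherwise,}\end{cases}
\qquad
\varphi_{B_\ell}(y)=\begin{cases}y&\text{if }2^{\ell+1}\mid y,\\ y-1&\text{otherwise.}\end{cases}
\]
The piece {\it stalls} at $y$ if its map fixes $y$. For $w=t_1\cdots t_n$ we put $\Phi_w=\varphi_{t_n}\circ\cdots\circ\varphi_{t_1}$. A value $H_i+\delta$ taken just after $t_i$ is said to have {\it offset} $\delta$. From the definitions,
\begin{equation}\label{eq:stall}
\text{a piece of life $\ell$ and address $a$ stalls at offset $\delta$}\iff a\equiv\delta\pmod{2^{\ell+1}}.
\end{equation}
A stall of Alice lowers the offset by $1$, a stall of Bob raises it by $1$, and other steps preserve it. Since the maps are non-decreasing, we may ignore any stalls of Alice when we want an upper bound on $\Phi_w$.

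\begin{lem}\label{lem:bob}
If $\Phi_w(2z+f)\le z$ for some integer $z\ge0$, then Bob wins $(f;w)$.
\end{lem}

\begin{proof}
Call such a $z$ a witness. If $w$ is empty, a witness forces $f=0$. It thus suffices to show that Bob can keep a witness. Write $w=tw'$ and $\Psi=\Phi_{w'}$.

$\bullet$ Let $t=A_\ell$. If Alice skips $t$, then $z$ remains a witness because $\varphi_t(y)\ge y$. If she uses it and $f=0$, then $z$ remains a witness because $\varphi_t(2z)=2z+1$. If she uses it and $f=1$, the new position is $(0;w'A_{\ell-1})$, and there are two cases. If $t$ does not stall at $2z+1$, then $\Psi(2z+2)\le z$, so $z+1$ is a witness. If it does, then $2^\ell\mid z+1$, so $A_{\ell-1}$ stalls at $z$. As $\Psi(2z)\le\Psi(2z+1)\le z$, the integer $z$ is a witness.

$\bullet$ Let $t=B_\ell$. If $f=1$, Bob uses $t$, and $z$ remains a witness because $\varphi_t(2z+1)=2z$. If $f=0$ and $t$ stalls at $2z$, he skips it. Otherwise $f=0$ and $2^\ell\nmid z$, so $\ell\ge1$ and $z\ge1$. Bob uses $t$ and reaches $(1;w'B_{\ell-1})$. We have $\Psi(2z-1)\le z$ and $\varphi_{B_{\ell-1}}(z)=z-1$, so $z-1$ is a witness.
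\end{proof}

\begin{dfn}
A position $(f;w)$ is {\it tight} if $\sigma=1$ and no piece of Bob stalls at offset $f$ or at offset $f-1$.
\end{dfn}

Tightness does not depend on the lives of Alice's pieces. In a tight position Bob has no piece of life $0$, so he may use all his pieces during the round.

\begin{lem}\label{lem:tight}
Let $(f;w)$ be tight.
\begin{enumerate}
\item[(a)] If a piece of Alice is deleted, then Bob wins.
\item[(b)] If Alice skips a piece in the first round, all earlier pieces having been used, then Bob wins the resulting position.
\end{enumerate}
\end{lem}

\begin{proof}
Let $t_i$ be the piece concerned. In both cases, $t_1,\ldots,t_j$ have been used for some $j<i$, and $t_i$ has been deleted: take $j=0$ in (a) and $j=i-1$ in (b). The counter equals $x=f+H_j$. It is non-negative, since a step from $0$ to $-1$ would be made by a piece of Bob that stalls at offset $f$. We show that $z=\lfloor x/2\rfloor$ is a witness.

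By Lemma \ref{lem:counter}(a), the maps of the current queue have to be applied to $x$. Measure offsets with the heights of $w$. By tightness, the offset is at most $f$ before the place of $t_i$, and at most $f-1$ after it. So the value after $t_n$ is at most $\sigma-1=0$.

Then come the survivors of $t_1,\ldots,t_j$, whose total height is $z$. A surviving $B_\ell$ of address $a$ has become $B_{\ell-1}$, and the survivors before it have total height $(f-a)/2$. By tightness this number is not divisible by $2^\ell$, so the piece does not stall there. The final value is therefore at most $z$.
\end{proof}

\section{Boards}\label{sec:boards}

We now describe positions in which Bob chooses the flags, while Alice is forced to use all her pieces. Fix an integer $\kappa\ge1$ and put
\[
K=2^\kappa,\qquad r=2\kappa+2,\qquad R=2^r=4K^2,\qquad P=4R.
\]
There are two {\it short} pieces, $\alpha=A_{r+1}$ and $\beta=B_{r+1}$, and two {\it long} pieces, $A=A_{L+1}$ and $B=B_L$, where $L$ is given below. These pieces keep their names as their lives decrease. By \eqref{eq:stall}, what matters about a short piece is its address modulo $P$.

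\begin{dfn}\label{def:board}
A {\it board} is a position
\[
\bigl(f;\ A^{7R}\,\beta^{2R}\,A^{3R}\,Z\,B^{M-1+f}\bigr),
\]
where $M$ is the height at the end of $Z$, where $L=\lceil\log_2M\rceil$, and where $Z$ is a word on $\{\alpha,\beta,A,B\}$ with the following properties.
\begin{enumerate}
\item Bob's pieces in $Z$ are called {\it guards}. Their addresses lie in $[2K,3K)$ modulo $P$. They come in pairs $\beta B$ or $B\beta$, and each pair is immediately followed in $Z$ by $\alpha A$ or by $A^{P+1}\alpha$. This $\alpha$ is called a {\it check}.
\item The other short pieces of $Z$ are called {\it claims}. Their addresses are distinct modulo $P$, and are congruent to $3R+c$ or to $2R+c$ with $0\le c<K$. Claims of the first kind come before claims of the second kind.
\item The address of a guard is not congruent modulo $K$ to that of another guard or of a claim.
\end{enumerate}
A {\it conflict} is a pair of claims with the same $c$. A check is {\it exposed} if it occurs in a factor $\beta B\,\alpha A$ or $B\beta\,A^{P+1}\alpha$.
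\end{dfn}

We call $\beta^{2R}$ the {\it block} and $B^{M-1+f}$ the {\it final run}. The following facts are read off from the definition.
\begin{itemize}
\item The surplus is $1$. The heights are at most $M$, and those in $Z$ are at least $8R-2$. Moreover $M\ge 8R$, so $L\ge r+3$.
\item The addresses in the block are $R,R+1,\ldots,3R-1$ modulo $P$. The next $2R$ pieces have the same addresses in reverse order.
\item Modulo $P$, a check has the address of one of the two guards in front of it. It is exposed exactly when that guard is long.
\end{itemize}
Rounds on a board are numbered from $0$.

\begin{prop}\label{prop:bob}
\begin{enumerate}
\item[(a)] Every board is tight.
\item[(b)] Let $\tau\in[0,P)$ be the address modulo $P$ of an exposed check, or of the first claim of a conflict. If $f\equiv\tau\pmod2$, then Bob wins the board.
\end{enumerate}
\end{prop}

\begin{proof}
For $0\le j\le r$, call {\it stage $j$} a position of surplus $1$ reached after $j$ rounds in which all pieces before the final run have been used. The board itself is stage $0$. By Lemma \ref{lem:counter}, a piece that lies before the final run and has original address $a$ is present at stage $j$ if and only if the previous flags are the $j$ lowest digits of $a$. Its address is then $\lfloor a/2^j\rfloor$.

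Consider a stage $j$ with flag $g$. Its heights are at most $2^{L-j}$. The final run descends from a height of at least $8$ to the height $1-g$, and Bob's other pieces have addresses at most $-5$. So every address $a$ of Bob satisfies $2-g\le -a\le2^{L-j}$. Since $L-j\ge3$, we obtain from \eqref{eq:stall} that
\begin{equation}\label{eq:long}
\text{no long piece of Bob stalls at an offset $\delta$ with $g-1\le\delta\le3$.}
\end{equation}
For a short piece, the modulus in \eqref{eq:stall} is now $P/2^j$. If $j<r$, the addresses in the block lie in $[2,3R/2^j)$ modulo $P/2^j$, so they avoid $-1$, $0$ and $1$. If $j<\kappa$, the same is true of the guards. Hence stage $j$ is tight if $j<\kappa$, and also if $j<r$ and no short guard is present. Taking $j=0$ proves (a).

For (b), Bob arranges that the flag of round $j$ is the $j$-th binary digit of $\tau$, for $0\le j\le r$. By property (3), no short guard has an address congruent to $\tau$ modulo $K$. So the short guards are absent from stage $\kappa$ onwards, and all stages $j<r$ are tight.

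In round $j<r$, Bob uses all his pieces except possibly the last one. If Alice skips a piece, he wins by Lemma \ref{lem:tight}(b). Otherwise the counter equals $2$ when the last piece is reached. By using or skipping this piece he ends the round with $e=1$ or $e=2$. Both values give surplus $1$, and he chooses the one that gives the desired flag.

We may thus assume that stage $r$ is reached. Bob's only short pieces are then two pieces of the block, of life $1$, with addresses $1$ and $2$ modulo $4$. We apply Lemma \ref{lem:bob}, using \eqref{eq:long} for his long pieces.

$\bullet$ Suppose that $\tau$ comes from an exposed check. Then $\tau<R$, so the flag is $0$, and the check is present with life $1$ and address $0$ modulo $4$. Take $z=0$, which means offset $0$. The block does not stall, and the check lowers the offset to $-1$. The last height is $1$, so the final value is at most $0$.

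$\bullet$ Suppose that $\tau=3R+c$ comes from a conflict. The flag is $1$, and both claims are present with life $1$ and addresses $3$ and $2$ modulo $4$, in this order. Take $z=1$, which means offset $3$. The block does not stall. The first claim lowers the offset to $2$, and the second one lowers it to $1$. The last height is $0$, so the final value is at most $1$.
\end{proof}

The converse needs more care, because Bob is free to skip pieces.

\begin{prop}\label{prop:alice}
Alice wins every board that has no conflict and no exposed check.
\end{prop}

\begin{proof}
We first assume that there are no guards, and we remove this assumption in the last step. Say that the position at the start of a round is {\it clean} if its surplus is at least $1$ and no claim is left. Lemma \ref{lem:alice} applies to a clean position, so Alice only has to reach one. She always uses the pieces that precede the block.

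$\bullet$ {\it Rounds $j<r$.} Suppose that the round starts with $\sigma\ge1$ and that Bob skips $d$ pieces of the block. If at most $d$ claims are present, Alice skips them and uses everything else. Then $e\ge\sigma\ge1$, and the next position is clean.

Otherwise she skips the first $d$ pieces after the block and uses everything else. The pieces of the block are identical. So the result is the same as if the last $d$ pieces of the block and the next $d$ pieces had been deleted beforehand, and all other pieces before the final run had been used. This deletion changes neither $\sigma$ nor any other address. Skips in the final run only increase $e$. Hence the surplus remains at least $1$, and Lemma \ref{lem:counter}(b) describes the survivors before the final run. Alice always has the $d$ pieces she needs: each piece of the block has a twin with the same address just after the block, and the two survive or are deleted together.

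As there is no conflict, the addresses of the claims are distinct modulo $K$. So there are at most $K$ claims, and at most one is present when $j\ge\kappa$. Unless a clean position is reached, we therefore have $d<K$ for $j<\kappa$, and $d=0$ for $j\ge\kappa$.

In terms of original addresses modulo $P$, the block at the start of round $j$ consists of the elements of an interval $[R,T_j)$ whose $j$ lowest digits are the previous flags. Here $T_0=3R$ and $T_{j+1}=T_j-d\,2^j$, so that
\[
T_r\ge 3R-K^2\ge 2R+K.
\]
Suppose that no clean position has been reached by the start of round $r$. Then exactly one claim is left, with original address $2R+c$ or $3R+c$, and the block consists of the two pieces with original addresses $R+c$ and $2R+c$. All three now have life $1$. Modulo $4$, the block has addresses $1$ and $2$, and the claim has address $2$ or $3$.

$\bullet$ {\it Rounds $r$ and $r+1$.} From now on Alice uses all her long pieces. If Bob skips a piece of the block in round $r$, she skips the claim, and the next position is clean. So assume that he uses both. Let $g$ be the flag at the start of round $r$.

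{\it Case (1): the address of the claim is not congruent to $g$ modulo $2$.} Alice uses the claim, which does not survive. The next position is clean.

{\it Case (2): $g=0$ and the claim has address $2$.} Alice uses the claim. Round $r+1$ starts with $\sigma\ge1$, and both the claim and the one remaining piece of the block have life $0$ and an odd address. If Bob skips this piece, Alice skips the claim. If he uses it, he was not holding the flag, so the round started with flag $0$ by Lemma \ref{lem:counter}(b). Then Alice does not hold the flag when the claim is reached, and she uses it. Either way $e\ge1$, and the next position is clean.

{\it Case (3): $g=1$ and the claim has address $3$.} Alice skips the claim, so $e\ge0$. If $e\ge1$, the next position is clean. If $e=0$, round $r+1$ starts with flag $0$ and surplus $0$, and the one remaining piece of the block has life $0$ and an even address. Bob holds the flag when this piece is reached, so he must skip it. This round ends with $e\ge1$, and the next position is clean.

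$\bullet$ {\it Guards.} As no check is exposed, each pair of guards starts a factor
\[
B\,\beta\,\alpha\,A\qquad\text{or}\qquad \beta\,B\,A\,A^{P}\alpha .
\]
We give each guard a partner, in a nested way. The partner of $\beta$ is $\alpha$, and the partner of $B$ is the first $A$ after it. Deleting the guards and their partners leaves a board without guards, with the same $M$ and the same claims at the same addresses. Alice follows the strategy above on this smaller board, and she uses a partner exactly when Bob has just used its guard in the same round. We show that this does not disturb the smaller game.

Suppose that a partner is reached with the flag that its guard left. If the guard was skipped, both pieces disappear. If it was used without the flag, both disappear as well. If it was used with the flag, both survive, and Alice's move is legal because her life is at least Bob's. In each case the flag returns to the value it had before the guard.

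The assumption made here holds for adjacent partners, and hence for partners that only enclose such a pair. It remains to consider an enclosed factor $A^P$. Its enclosing pair is short, so it can only be present in rounds $j\le r+1$. In these rounds Alice never skips a long piece of $Z$. The factor therefore has even length $P/2^j$ in round $j$. Whatever the incoming flag, it leaves that flag unchanged, and exactly half of it survives. So the smaller game is reproduced exactly, and Alice wins.
\end{proof}

\section{Heaps of logarithmic size}\label{sec:log}

\begin{theo}\label{thm:main}
Deciding whether a position of {\sc Adjacent Nim} is $\PP$ or $\N$ is PSPACE-complete, whether the heaps are written in unary or in binary. It remains so for positions with $N$ heaps that have at most five different sizes, all at most $\log_2N$.
\end{theo}

In the reduction, the players spend two rounds building a board. We first describe the device that records their choices. For two words of pieces of the same player, we say that $U$ {\it dominates} $V$ if $V$ is obtained from $U$ by deleting pieces and lowering lives.

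\begin{dfn}
Let $1\le q\le3$, and let $U_0,\ldots,U_{q-1}$ be words of the same length $m$, made of pieces of one player $X$. Their {\it cell} is the word $X_1X_1$ followed by $m$ groups of four pieces. The $t$-th group consists of $4-q$ copies of $X_1$, followed by the $t$-th pieces of $U_0,\ldots,U_{q-1}$ with their lives increased by $2$. The {\it output} of the cell is what is left of it after two rounds. An output is {\it full} if it has length $m$.
\end{dfn}

\begin{lem}\label{lem:cell}
The following holds for a cell, wherever it lies in the queue and however the other pieces are played.
\begin{enumerate}
\item[(a)] When the cell is reached in the first round, its owner can choose any $d$ and ensure that the output is $U_d$.
\item[(b)] An output has at most one piece from each group. A full output takes its $t$-th piece from some $U_{d_t}$, where $d_1\le\cdots\le d_m$.
\item[(c)] If $q=2$, then once the cell has been played in the first round, at most one full output remains possible.
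\end{enumerate}
\end{lem}

\begin{proof}
Two consecutive pieces of $X$ cannot both survive a round, since the first one gives away the flag. Conversely, consider a run of pieces of $X$, and a set of pieces of positive life in it that contains neither the first piece nor two consecutive ones. Then $X$ can make exactly this set survive. He uses its members, and he uses another piece only when he does not hold the flag.

The pieces that come from $U_d$ have ranks $p,p+4,p+8,\ldots$ in the cell, for some $p\ge4$. For (a), $X$ keeps the ranks $p-2,p,p+2,\ldots$ in the first round, and the ranks $p,p+4,\ldots$ in the second.

Two pieces that survive both rounds have a survivor of the first round between them, so their ranks differ by at least $4$. The copies of $X_1$ cannot survive twice. This gives (b). If $q=2$, the two pieces of a group that could belong to the output are consecutive, so at most one of them survives the first round. This gives (c).
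\end{proof}

Let $W_0,\ldots,W_{q-1}$ be words of the same length $s$, made of short and long pieces of one player, and let $\Lambda$ be the long piece of this player. We write $[W_0|\cdots|W_{q-1}]$ for the cell of the words
\[
U_d=\Lambda^{ds}\,W_d\,\Lambda^{(q-1-d)s}.
\]
The places occupied by $W_d$ in $U_d$ form {\it zone} $d$. Then
\begin{equation}\label{eq:dom}
\text{every full output of $[W_0|\cdots|W_{q-1}]$ is dominated by one of the $U_d$.}
\end{equation}
Indeed, take the least $d$ such that $d_t\le d$ at the last place of zone $d$. By minimality and monotonicity, $d_t=d$ throughout zone $d$. The output thus agrees with $U_d$ on this zone, and $U_d$ is long elsewhere.

\begin{proof}[Proof of Theorem \ref{thm:main}]
$\bullet$ {\it Membership.} Explore the game tree depth first, and stop at the positions without a heap of size $1$. These are empty or are decided by Theorem \ref{thm:DR}. If a position has a heap of size $1$ and at most $N$ heaps, then some heap disappears within $N$ moves. The explored tree therefore has depth at most $N^2$, and polynomial space suffices even for binary heaps.

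$\bullet$ {\it Construction.} We reduce from the truth of a formula $Q_1x_1\cdots Q_nx_n\,(C_1\wedge\cdots\wedge C_m)$ with three literals in each clause, a PSPACE-complete problem \cite{SM}. Let $K$ be the least power of two with $K\ge2n+3m$. Give the $3m$ occurrences $o$ of literals distinct codes $c(o)\in[2n,K)$.

We lay out the word $Z$ of a board by giving the owner of each place. This determines $M$, $L$ and all addresses. There is one segment for each variable, in the order of quantification, and then one for each clause.
\begin{itemize}
\item[--] An existential variable has two zones of $P$ places of Alice.
\item[--] A universal variable $x_i$ has fewer than $P$ pieces $A$, then two guards, then two zones of $P$ places of Alice. The number of initial pieces is chosen so that the guards have addresses $2K+2i-2$ and $2K+2i-1$ modulo $P$.
\item[--] A clause has three zones of $P$ places of Alice.
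\end{itemize}
Each zone contains every address modulo $P$ exactly once. We attach to each zone a word $W_d$, whose pieces are long with the following exceptions.
\begin{itemize}
\item[--] In zone $d\in\{0,1\}$ of $x_i$, we put $\alpha$ at address $3R+c(o)$ for each occurrence $o$ of the literal on $x_i$ that is false when $x_i=d$. If $x_i$ is universal, we also put $\alpha$ at the first place of zone $0$ and at the second place of zone $1$.
\item[--] In zone $d\in\{0,1,2\}$ of a clause, we put $\alpha$ at address $2R+c(o)$, where $o$ is the $(d+1)$-th occurrence in this clause.
\end{itemize}

Suppose that we choose a word $U_d$ for each variable and each clause, and one of $B\beta$ and $\beta B$ for each pair of guards. We read this as a value for each variable and a selected literal for each clause, and we say that $B\beta$ {\it asks for} the value $0$ and $\beta B$ for the value $1$. The zones of a universal variable begin with $\alpha A$ in $U_0$ and with $A^{P+1}\alpha$ in $U_1$. So these choices give a board, for either value of $f$. It has a conflict if and only if some selected literal is false. It has an exposed check if and only if some universal variable does not have the value asked for.

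The queue of our instance is obtained from the layout, with final run $B^M$, by the following replacements. The zones of a variable become the cell $[W_0|W_1]$, and those of a clause become $[W_0|W_1|W_2]$. A pair of guards becomes $[\beta|\beta]$, whose two words are $\beta B$ and $B\beta$. Each remaining run of equal pieces becomes a cell with $q=1$. The initial flag is $1$.

Since $P=16K^2$, the queue has polynomial length. Its lives are $1$, $r+3$, $L+2$ and $L+3$, and its first piece is Alice's. It therefore comes from a position of {\sc Adjacent Nim} with heaps of sizes $1$, $3$, $r+5$, $L+4$ and $L+5$. Appending two heaps of size $1$ changes neither the queue nor the flag. We do this until $N\ge2^{L+5}$, which is a polynomial bound because $2^{L+5}\le64M$. By Lemma \ref{lem:flag}(a), it remains to show that Alice wins the flag game if and only if the formula is true.

$\bullet$ {\it The formula is true.} Once Bob has played a cell of guards in the first round, one of $B\beta$ and $\beta B$ dominates all the outputs that are still possible. For the full output this follows from Lemma \ref{lem:cell}(c) and \eqref{eq:dom}. Any other output has at most one piece, and is dominated by both words. Alice gives the universal variable the value asked for by such a word. She gives the existential variables their values according to a winning strategy for the formula, and she selects a true literal in each clause. She enforces all these choices, and the full output of her other cells, by Lemma \ref{lem:cell}(a). The order of the cells lets her make each choice in time.

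If the last cell has full output $B^M$, then the last piece of the second round has survived, so the flag is $1$. Otherwise its output is dominated by $B^{M-1}$. In both cases, the position after two rounds is obtained from a board with no conflict and no exposed check by changes that favour Alice. She wins by Proposition \ref{prop:alice} and Lemma \ref{lem:flag}(b).

$\bullet$ {\it The formula is false.} Once Alice has played the cell of an existential variable in the first round, Bob reads a value $d$ such that $U_d$ dominates the only full output that is still possible. If there is none, he takes $d=0$. For each universal variable, he asks for the value given by a strategy refuting the formula. He plays his other cells so as to obtain their full output, until the last piece of the second round is reached. He holds the flag at that moment. Using this piece gives $f=1$ and the final run $B^M$, while skipping it gives $f=0$ and the final run $B^{M-1}$. So he chooses $f$ after seeing all the other outputs.

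Suppose that some output of Alice is not full. Then the position is no better for her than a board in which all her pieces have been made long and one of them has been deleted. Bob wins by Proposition \ref{prop:bob}(a) and Lemmas \ref{lem:tight}(a) and \ref{lem:flag}(b).

Otherwise, by \eqref{eq:dom}, the position is no better for Alice than one of our boards in which the existential variables have the values read by Bob. If a universal variable does not have the value he asked for, this board has an exposed check. If they all do, some clause is false, and the board has a conflict. Bob chooses $f$ as in Proposition \ref{prop:bob}(b), and wins.
\end{proof}

\begin{prob}
Positions with a single heap size are covered by Theorem \ref{thm:DR} or are trivial, and five sizes are enough for hardness. What is the complexity of {\sc Adjacent Nim} when only two sizes occur, one of them being $1$?
\end{prob}

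\section{Heaps of bounded size}\label{sec:bounded}

We regard a position with heaps of size at most $k$ as a word on $\{1,\ldots,k\}$, read from $h_1$ to $h_N$. The first part of the next theorem is an induction on the number of laps around the circuit. Liang \cite{Liang} uses an induction of this kind for Kotzig's Nim.

\begin{theo}\label{thm:reg}
\begin{enumerate}
\item[(a)] For every $k$, the $\PP$ positions of {\sc Adjacent Nim} with heaps of size at most $k$ form a regular language. For fixed $k$, the outcome can thus be computed in time $O(N)$.
\item[(b)] For $k\ge11$, every deterministic automaton recognizing this language has at least $2^{2^{\lfloor(k-11)/2\rfloor}}$ states.
\end{enumerate}
\end{theo}

\begin{proof}
(a) For $k=0$ the only position is the empty one. Let $\mathcal D$ be a deterministic automaton for the bound $k-1$. After each heap has been played once, a position with heaps of size at most $k$ has become a position with heaps of size at most $k-1$. We simulate this lap by an alternating finite automaton, whose states consist of a state of $\mathcal D$ and the player to move. On reading $h$, this player chooses $h'<h$, the letter $h'$ is fed to $\mathcal D$ unless it is $0$, and the turn passes. Bob's choices are existential and Alice's are universal. At the end of the word, the state of $\mathcal D$ and the player to move determine the winner, and we accept if it is Bob. Alternating finite automata recognize only regular languages \cite{CKS}.

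(b) Take $\kappa=\lfloor(k-9)/2\rfloor$. For sets $X$ and $Y$ of even integers in $[0,K)$, consider the following board with $f=0$ and no guards. Its word $Z$ consists of $2P$ pieces of Alice. The first $P$ of them carry claims at the addresses $3R+c$ with $c\in X$, and the last $P$ carry claims at the addresses $2R+c$ with $c\in Y$. Here $M=16R$ and $L=r+4$, so the largest heap has size $L+3=2\kappa+9\le k$.

The corresponding position of {\sc Adjacent Nim} is a word $u_Xv_Y$, where $u_X$ depends only on $X$ and $v_Y$ only on $Y$. By Propositions \ref{prop:bob} and \ref{prop:alice}, it is $\PP$ if and only if $X\cap Y\neq\emptyset$. If $c$ belongs to exactly one of two sets $X$ and $X'$, then the suffix $v_{\{c\}}$ distinguishes $u_X$ from $u_{X'}$. The $2^{K/2}$ words $u_X$ thus lead to distinct states, and $K/2=2^{\lfloor(k-11)/2\rfloor}$.
\end{proof}

\begin{prob}
The proof of (a) only bounds the number of states by a tower of exponentials of height $O(k)$, and we have not closed the gap with (b). Do $2^{2^{O(k)}}$ states suffice?
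\end{prob}

\section{Mis\`ere version}\label{sec:misere}

\begin{cor}
Theorems \ref{thm:main} and \ref{thm:reg} also hold when the player who makes the last move loses.
\end{cor}

\begin{proof}
By Lemma \ref{lem:flag}(a), the two conventions differ only on positions in which every heap has size $1$. The outcome of these depends only on the parity of $N$, so the upper bounds carry over. Every position used for the lower bounds has a heap of size at least $2$.
\end{proof}

\section*{Conclusion}

The outcome of {\sc Adjacent Nim} with heaps of size at most $k$ can be read by a finite automaton. Without heaps of size $1$ this takes $O(k)$ states, and with them it takes at least doubly exponentially many. When the heaps may be as large as $\log_2N$, the game is PSPACE-complete. Hence, unless $\mathrm P=\mathrm{PSPACE}$, Theorem \ref{thm:DR} has no polynomial-time extension to all positions. Under the same assumption, the tractability of {\sc Directed vertexnim} with a loop at every vertex \cite{DR} does not extend to loopless digraphs, even to those in which each vertex has a single successor.

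\end{document}
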